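# Sharp rates in the central limit theorem for bivariate empirical $W_1$ distances of i.i.d. pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Wasserstein distance of order 1 between the marginal empirical measures of $n$ i.i.d. pairs $(X_i,Y_i)$ of integrable real random variables, with arbitrary dependence inside a pair. Berthet, Dedecker and Merlevède proved a central limit theorem for this statistic when $\int\sqrt V<\infty$, where $V(t)=\mathrm{Var}(\mathbf 1_{X_1\le t}-\mathbf 1_{Y_1\le t})$. Under the same condition, we approximate the normalized statistic by an explicit functional of a Gaussian process. The error in Kantorovich distance is at most $C\int\min(\sqrt V,n^{-1/2})$, with $C$ universal. For equal marginals, this gives the optimal rate $n^{-1/2}$ when the variables are bounded, and the exact order $n^{1/p-1/2}$ when $V(t)\asymp|t|^{-p}$ at infinity with $p>2$. A truncated approximation holds without the condition $\int\sqrt V<\infty$. We also show that their $\alpha$-dependence condition implies no rate.

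**Keywords.** Kantorovich distance, empirical measure, central limit theorem, rates of convergence, exchangeable pairs

**Mathematics Subject Classification.** 60F05, 60B12, 62G30

## 1 Introduction

Let $(X_i,Y_i)_{i\ge1}$ be i.i.d. pairs of integrable real random variables. Denote by $F,G$ the marginal distribution functions, and by $F_n,G_n$ their empirical versions. We are interested in the law of
$$\Delta_n=\sqrt n\,\big(W_1(F_n,G_n)-W_1(F,G)\big),\qquad\text{where }W_1(F,G)=\int_{\mathbb R}|F(t)-G(t)|\,dt .$$
Put
$$\xi_i(t)=\mathbf 1_{X_i\le t}-\mathbf 1_{Y_i\le t}-(F-G)(t),\qquad V(t)=\mathbb E\,\xi_1(t)^2,\qquad B_n=\frac1{\sqrt n}\sum_{i=1}^n\xi_i ,$$
and let $B$ be a measurable centered Gaussian process with the covariance of $\xi_1$. Berthet, Dedecker and Merlevède [3, Proposition 2.1], improving on [4], proved that if
$$\int_{\mathbb R}\sqrt{V(t)}\,dt<\infty, \tag{1.1}$$
then $\Delta_n$ converges in distribution to
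$$\varphi(B)=\int_{F>G}B(t)\,dt-\int_{F<G}B(t)\,dt+\int_{F=G}|B(t)|\,dt .$$
The one-sample case goes back to [1]. Later work includes a strong invariance principle for mixing sequences [8], and a one-sample limit theorem, centered at the mean, under a second moment [2]. These results give no rate for the convergence in distribution.

We obtain such a rate under (1.1) alone. For real random variables, write
$$\mathcal W(U,U')=\sup\{|\mathbb Eh(U)-\mathbb Eh(U')|: h\in C^1,\ |h'|\le1\}$$
for the Kantorovich distance between their laws. We prove that, for a universal constant $C$ and every $n$,
$$\big|\mathcal W(\Delta_n,\varphi(B))-b_n\big|\le C\int_{\mathbb R}\min\big(\sqrt{V(t)},n^{-1/2}\big)\,dt. \tag{1.2}$$
Here $b_n$ is an explicit bias, which vanishes when $F=G$. Both $b_n$ and the right-hand side tend to zero, so (1.2) contains the theorem just quoted. The order of the right-hand side is attained by bounded variables and by variables with polynomial tails.

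The usual route to a rate is strong approximation. For two independent bounded samples, the Komlós–Major–Tusnády theorem [10] gives the error $n^{-1/2}\log n$, whereas (1.2) gives $n^{-1/2}$. For an arbitrary bivariate law, the published couplings that we know lose a power of $n$. For instance, [9, Theorem 3.2] gives $n^{-1/6}$ up to logarithms.

Rates $n^{-1/2}$ are known for smooth functionals of the empirical process in $\mathbb L_p$, $p\ge2$ [5], but the $\mathbb L_1$ norm is not smooth. They are also known for vectors with identity covariance, with constants depending on the dimension [6]. The recent bounds [7, 12] allow degenerate covariances, and concern rectangles.

Our proof first replaces the integral by a finite sum, by random sampling as in Maurey's empirical method [13]. We then add a small Gaussian noise, a smoothing device also used in [12], and interpolate towards the Gaussian law. Following Bonis [6], an exchangeable pair removes the third-order term. The main work is to bound the second- and fourth-order terms by universal constants, without any assumption on the covariance. For this we build coordinates adapted to half-lines, and use a form of the elliptical potential argument [11, Chapter 19].

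The upper bounds concern i.i.d. pairs only. Section 3 shows that no rate can hold under the $\alpha$-dependence condition of [3, Proposition 3.1].

## 2 The case of i.i.d. pairs

The letter $C$ denotes universal constants, which may change from line to line. Note that $V\le1$ and $\int V\le\mathbb E|X_1-Y_1|$. Since $\xi_1(t)-\xi_2(t)$ is an integer,
$$|\xi_1(t)|\le2,\qquad \mathbb E|\xi_1(t)|\le\mathbb E|\xi_1(t)-\xi_2(t)|\le2V(t). \tag{2.1}$$
The last bound also appears in [3, (3.6)].

### 2.1 Uniform Gaussian approximation

For a measurable $m:\mathbb R\to\mathbb R$ and $x\in\mathbb L_1(dt)$, let
$$\Psi_m(x)=\int_{\mathbb R}\big(|m(t)+x(t)|-|m(t)|\big)\,dt .$$
The map $\Psi_m$ is 1-Lipschitz on $\mathbb L_1(dt)$, and $\Delta_n=\Psi_{\sqrt n(F-G)}(B_n)$. Define $A_n=\{t:V(t)>1/n\}$ and
$$\delta_n=\frac1{\sqrt n}\int\min(1,nV(t))\,dt\ \le\ \varepsilon_n=\int\min\big(\sqrt{V(t)},n^{-1/2}\big)\,dt .$$

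**Theorem 2.1.** *For i.i.d. integrable pairs, every $n\ge1$ and every measurable $m$,*
$$\mathcal W\big(\Psi_m(B_n),\Psi_m(B\mathbf 1_{A_n})\big)\le C\delta_n. \tag{2.2}$$
*If moreover (1.1) holds, then*
$$\mathcal W\big(\Psi_m(B_n),\Psi_m(B)\big)\le C\varepsilon_n. \tag{2.3}$$

**Remark 2.1.** If $X_1,Y_1\in[a,b]$, then $\varepsilon_n\le(b-a)/\sqrt n$. Since $C$ is universal, the law of the pair may depend on $n$, so local alternatives are covered. Taking $Y_1$ constant and choosing $m$ suitably gives the one-sample statistic $W_1(F_n,G_0)$, for any $G_0$ with a first moment.

**Remark 2.2.** Suppose that $\mathbb P(|X_1|>t)+\mathbb P(|Y_1|>t)=o(t^{-2})$. Then $\mathrm{Leb}\{V>x\}=o(x^{-1/2})$ as $x\to0$, and hence $\delta_n=\sqrt n\int_0^{1/n}\mathrm{Leb}\{V>x\}\,dx\to0$. Thus (2.2) is informative for some laws which violate (1.1), including some with infinite variance.

The theorem rests on a finite-dimensional estimate, proved in Subsection 2.4. Write $\sigma_t^2=nV(t)$.

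**Proposition 2.2.** *Let $T\subset A_n$ be finite, let $(w_t)_{t\in T}$ be positive weights with sum 1, and let $m\in\mathbb R^T$. Put $\Phi(x)=\sum_{t\in T}w_t|m_t+x_t|$. Then*
$$\mathcal W\big(\Phi(\sqrt nB_n),\Phi(\sqrt nB)\big)\le C\Big(1+\sum_{t\in T}\frac{\sqrt{w_t}}{\sigma_t}\Big).$$

**Proof of Theorem 2.1.** Outside $A_n$ we use $\mathbb E|B_n(t)|\le2\sqrt nV(t)$, which follows from (2.1), and $\mathbb E|B(t)|\le\sqrt{V(t)}$. With $L=\mathrm{Leb}(A_n)<\infty$, it remains to prove that
$$\mathcal W\big(\sqrt n\Psi_m(B_n\mathbf 1_{A_n}),\sqrt n\Psi_m(B\mathbf 1_{A_n})\big)\le CL. \tag{2.4}$$
We may assume $L>0$. Let $\Pi$ be an independent Poisson process on $A_n$ with intensity $L^{-1}\sigma_t^2\,dt$. For $x=B_n$ or $x=B$, put $g_t=\sqrt n(|m(t)+x(t)|-|m(t)|)$, so that $\mathbb Eg_t^2\le\sigma_t^2$.

Given $x$, the sum $L\sum_{t\in\Pi}\sigma_t^{-2}g_t$ has mean $\int_{A_n}g_t\,dt$ and variance $L\int_{A_n}\sigma_t^{-2}g_t^2\,dt$. Replacing the two integrals in (2.4) by these sums therefore costs at most $2L$.

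Let $\Lambda=\sum_{t\in\Pi}\sigma_t^{-2}$. Then $\mathbb E\Lambda=1$ and $\mathrm{Var}\,\Lambda\le1$. Given a nonempty $\Pi$, apply Proposition 2.2 with $T=\Pi$, $w_t=\sigma_t^{-2}/\Lambda$ and the shift $\sqrt n\,m$. Since $\sum_t\sqrt{w_t}/\sigma_t=\sqrt\Lambda$, the conditional distance between the two sums is at most $CL\Lambda(1+\sqrt\Lambda)$. Taking expectations gives (2.4). ∎

### 2.2 Rate in the central limit theorem

Define
$$b_n=2\int_{F\ne G}\mathbb E\big(B(t)-\sqrt n\,|F(t)-G(t)|\big)_+\,dt .$$

**Corollary 2.3.** *Assume (1.1). Then $b_n\to0$, $\varepsilon_n\to0$, and for every $n\ge1$,*
$$\big|\mathcal W(\Delta_n,\varphi(B))-b_n\big|\le C\varepsilon_n .$$

**Remark 2.3.** Suppose that $X_1,Y_1$ are bounded, and let $\omega(x)=\mathrm{Leb}\{0<|F-G|\le x\}$. With $\gamma$ standard normal,
$$b_n\le2\int_0^\infty\mathbb P(\gamma>z)\,\omega(z/\sqrt n)\,dz .$$
Hence the rate is $O(n^{-1/2})$ as soon as $\omega(x)=O(x)$, whether or not the limit is Gaussian.

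If $V\ge c^2>0$ on $\{F\ne G\}$, the reverse inequality holds with $c\gamma$ in place of $\gamma$. If in addition $\omega(x)\asymp x^\beta$ near zero, with $0<\beta<1$, then $\mathcal W(\Delta_n,\varphi(B))\sim b_n\asymp n^{-\beta/2}$.

**Proof of Corollary 2.3.** The two limits follow from dominated convergence. By convexity, $\Psi_{\sqrt n(F-G)}(B)\ge\varphi(B)$. The distance between these two variables is therefore the difference of their means. This difference is $b_n$, because $\mathbb E|a+B(t)|-|a|=2\mathbb E(B(t)-|a|)_+$. The result follows from (2.3) and the triangle inequality. ∎

### 2.3 Optimality of the rates

**Proposition 2.4.** *Assume that $F=G$.*

1. *If $X_1,Y_1$ are bounded and integer valued, and $\mathbb P(X_1\ne Y_1)>0$, then $\mathcal W(\Delta_n,\varphi(B))\asymp n^{-1/2}$.*
2. *If $\mathrm{Leb}\{V>x\}\asymp x^{-1/p}$ as $x\to0$, for some $p>2$, then (1.1) holds and $\mathcal W(\Delta_n,\varphi(B))\asymp n^{1/p-1/2}$.*

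*In both cases the rate has the order of $\varepsilon_n$, with constants depending on the law.*

**Remark 2.4.** Item 2 applies if $V(t)\asymp|t|^{-p}$ at infinity. It also applies to two independent samples from the same law with $\mathbb P(|X_1|>t)\asymp t^{-p}$.

**Proof of Proposition 2.4.** We have $\varepsilon_n=\int_0^{n^{-1/2}}\mathrm{Leb}\{V>x^2\}\,dx$. This gives (1.1) and the order of $\varepsilon_n$, and Corollary 2.3 gives the upper bounds.

In case 1, $\Delta_n\in n^{-1/2}\mathbb Z$. The limit is a nonzero seminorm of a finite-dimensional standard Gaussian vector, so it has a density, as polar coordinates show. Therefore
$$\sqrt n\,\mathcal W(\Delta_n,\varphi(B))\ge\mathbb E\,\mathrm{dist}(\sqrt n\varphi(B),\mathbb Z)\longrightarrow1/4 .$$

In case 2 we compare means. The variable $\xi_1(t)$ takes each of the values $\pm1$ with probability $V(t)/2$, and is zero otherwise. Let $y=x^2/2$. The inequality $\sin^2u\le u^2/(1+u^2/3)$ gives, for $V\le1/6$,
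$$V(1-\cos x)\le\frac{Vy}{1+y/6}\le\frac{Vy}{1+Vy}\le1-e^{-Vy}.$$
So, when $V(t)\le1/6$, the characteristic function of $B_n(t)$ dominates that of $B(t)$. The formula $\mathbb E|U|=\frac2\pi\int_0^\infty(1-\mathbb E\cos xU)x^{-2}dx$ then gives $\mathbb E|B(t)|\ge\mathbb E|B_n(t)|$. When $V(t)\le1/(4n)$, we have more precisely
$$\mathbb E|B(t)|-\mathbb E|B_n(t)|\ge\sqrt{2V(t)/\pi}-\sqrt nV(t)\ge\sqrt{V(t)}/4 .$$
When $V(t)>1/6$ and $n\ge6$, this difference is at least $-C/\sqrt n$, by Proposition 2.2 with $T=\{t\}$. Thus, for $n\ge 6$,
$$\mathcal W(\Delta_n,\varphi(B))\ge\frac14\int_{V\le1/(4n)}\sqrt{V(t)}\,dt-\frac C{\sqrt n}\,\mathrm{Leb}\{V>1/6\}.$$
For a small fixed $c>0$, the set $\{c/n<V\le1/(4n)\}$ has measure of order $n^{1/p}$. This gives the lower bound. ∎

### 2.4 Proof of the finite-dimensional estimate

We now prove Proposition 2.2. Functions of $t$ are restricted to $T$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

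Since $T\subset A_n$, we have $n\ge2$. As $\mathbb E|\xi_1(t)|^3\le2V(t)$, the Berry–Esseen theorem gives
$$\sup_x\mathbb P(|\zeta-x|\le l)\le C(1+l)/\sigma_t,\qquad l\ge0, \tag{2.5}$$
when $\zeta$ is $\sum_{i=1}^n\xi_i(t)$, $\sum_{i=2}^n\xi_i(t)$ or $\sqrt nB(t)$.

#### Step 1. Coordinates adapted to half-lines

**Lemma 2.5.** *There are a rank function $r:T\to\{0,1,\dots\}$ and an invertible matrix $J$ on $\mathbb R^T$ such that:*

*(a) $\sum_t4^{-r(t)}\le14$;*

*(b) $\sum_tw_t(Jy)_t^2\le C|y|^2$ for all $y$;*

*(c) $0\le(JJ^\top)_{tu}\le(JJ^\top)_{tt}$ and $1\le(JJ^\top)_{tt}\le4w_t^{-1/2}$;*

*(d) if $y=J^{-1}\mathbf 1_{[a,\infty)}$ with $a\in\mathbb R$, then $\sum_{u:\,r(u)=r}y_u^2\le14\cdot2^{-r}$ for all $r$.*

**Proof.** Let $P_r$ consist of the points with $w_t\ge4^{-r}$, together with the quantiles $\min\{t:\sum_{u\le t}w_u\ge j3^{-r}\}$, $1\le j\le3^r$. These sets increase with $r$, and equal $T$ for large $r$. For such $r$ put $T_r=T$. Going down to $r=0$, let $T_r$ be the union of $P_r$ and of the 1st, 9th, 17th, … points of $T_{r+1}$, in increasing order.

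The sets $T_r$ are nested and contain $\min T$. Since $\#T_r\le\#P_r+1+\#T_{r+1}/8$,
$$\sum_r4^{-r}\#T_r\le2\sum_r4^{-r}(\#P_r+1)\le2\Big(\frac43+4+\frac43\Big)<14 .$$
This gives (a) with $r(t)=\min\{r:t\in T_r\}$. Note also that $w_t\le4^{1-r(t)}$.

Let $\pi_r(t)$ be the largest point of $T_r$ not exceeding $t$. For $u$ of rank $r$ and $x\in\mathbb R^T$, define
$$D_u=\{t:\pi_r(t)=u\},\qquad \hat x_u=2^{-r/2}\big(x_u-x_{\pi_{r-1}(u)}\big),$$
where the subtracted term is $0$ if $r=0$. Put $Jy=\sum_u2^{r(u)/2}y_u\mathbf 1_{D_u}$. Telescoping along $\pi_0(t),\pi_1(t),\dots$ gives $J\hat x=x$. So $J$ is invertible and $J^{-1}x=\hat x$.

The sets $D_u$ with $r(u)=r$ are disjoint. Each $D_u\setminus\{u\}$ is a run of consecutive points containing no quantile of level $r$, so its weight is at most $3^{-r}$. Hence $D_u$ has weight at most $5\cdot3^{-r}$. The $\mathbb L_2(w)$ norm of $Jy$ is then at most $\sum_r\sqrt5\,(2/3)^{r/2}|y|$, which proves (b).

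Next, $(JJ^\top)_{tt'}$ is the sum of $2^{r(u)}$ over those $u$ for which $t,t'\in D_u$. A point $t$ lies in $D_t$, in at most one $D_u$ of each rank, and in none of rank larger than $r(t)$. Thus $1\le(JJ^\top)_{tt}\le2^{r(t)+1}$, and (c) follows.

Finally, let $x=\mathbf 1_{[a,\infty)}$. A coefficient of rank $r\ge1$ is nonzero only if $\pi_{r-1}(u)<a\le u$. All such $u$ have the same $\pi_{r-1}(u)$, so there are at most 7 of them. There are at most 14 points of rank 0. This proves (d). ∎

Put $v_i=J^{-1}\xi_i$ and $\Sigma=\mathbb Ev_1v_1^\top$. Let $v'$ be a copy of $v_1$ independent of everything else, and let $\eta=v_1-v'$. By (d) and convexity, both $y=v_1$ and $y=\eta/\sqrt2$ satisfy
$$\mathbb Eyy^\top=\Sigma,\qquad\sum_{u:\,r(u)=r}y_u^2\le C_02^{-r}\quad\text{for all }r, \tag{2.6}$$
with $C_0$ universal. In particular $|y|\le C$. For real $k\ge0$, define
$$K_k=I+k\Sigma,\qquad|x|_k^2=\langle x,K_k^{-1}x\rangle .$$

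**Lemma 2.6.** *If $y$ satisfies (2.6), then $\int_0^n\mathbb E|y|_k^6\,dk\le C$.*

**Proof.** Fix $s>0$, and put
$$\mu(s)=\int_0^n\mathbb P(|y|_k^2>s)\,dk,\qquad H_k=I+\int_0^k\mathbb E\big[yy^\top\mathbf 1_{|y|_j^2>s}\big]\,dj .$$
Since $H_k\le K_k$,
$$\frac d{dk}\log\det H_k=\mathbb E\big[\langle y,H_k^{-1}y\rangle\mathbf 1_{|y|_k^2>s}\big]\ge s\,\mathbb P(|y|_k^2>s)$$
for almost every $k$. Let $d_r$ be the number of points of rank $r$. Hadamard's inequality and the concavity of the logarithm give
$$s\mu(s)\le\log\det H_n\le\sum_{r:\,d_r>0}d_r\log\Big(1+\frac{C_02^{-r}\mu(s)}{d_r}\Big).$$
The terms with $C_02^{-r}\le s/4$ contribute at most $s\mu(s)/2$. For the others, use $\log(1+x)\le\sqrt x$. Solving for $\mu(s)$ and applying Cauchy–Schwarz, we get
$$\mu(s)\le\frac C{s^2}\Big(\sum_{2^r<4C_0/s}\sqrt{d_r2^{-r}}\Big)^2\le\frac C{s^{5/2}}\sum_{2^r<4C_0/s}d_r2^{-3r/2}.$$
Consequently, by Lemma 2.5(a),
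$$\int_0^n\mathbb E|y|_k^6\,dk=3\int_0^\infty s^2\mu(s)\,ds\le C\sum_rd_r4^{-r}\le C .\qquad∎$$

#### Step 2. Smoothing and interpolation

Let $S=\sum_{i=1}^nv_i$. Let $\tilde S\sim\mathcal N(0,n\Sigma)$ and $N\sim\mathcal N(0,I)$ be independent of each other and of the sample. Then $JS=\sqrt nB_n$, and $J\tilde S$ has the law of $\sqrt nB$.

The gradient of $\Phi\circ J$ is almost everywhere equal to
$$p(x)=J^\top\big(w_t\,\mathrm{sgn}(m_t+(Jx)_t)\big)_{t\in T}.$$
Lemma 2.5(b) gives by duality
$$|J^\top(w_ts_t)_t|^2\le C\sum_tw_ts_t^2\qquad\text{for all }s\in\mathbb R^T. \tag{2.7}$$
In particular $|p(x)|\le C$.

For $x=S$ or $x=\tilde S$, we have
$$|\Phi(J(x+N))-\Phi(Jx)|\le|\langle p(x),N\rangle|+2\sum_tw_t|(JN)_t|\mathbf 1_{|m_t+(Jx)_t|\le|(JN)_t|}.$$
By independence, (2.5) and Lemma 2.5(c), the expectation of the right-hand side is at most
$$C+C\sum_tw_t\frac{(JJ^\top)_{tt}}{\sigma_t}\le C+C\sum_t\frac{\sqrt{w_t}}{\sigma_t}.$$
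Fix $h\in C^1$ with $|h'|\le1$, and put $f=h\circ\Phi\circ J$. It remains to prove that
$$|\mathbb Ef(S+N)-\mathbb Ef(\tilde S+N)|\le C. \tag{2.8}$$

For $\theta\in[0,1]$, write $\tau=\sqrt{1-\theta}$ and $k=n\theta$. Set
$$\Gamma_k=\sqrt\theta\,\tilde S+N\sim\mathcal N(0,K_k),\qquad u_k(x)=\mathbb Ef(x+\Gamma_k),\qquad g(\theta)=\mathbb Eu_k(\tau S).$$
The function $u_k$ is smooth, and its derivatives of positive order are bounded. The function $g$ is continuous, and for $0<\theta<1$,
$$g'(\theta)=\frac n2\,\mathbb E\langle D^2u_k(\tau S),\Sigma\rangle-\frac n{2\tau}\,\mathbb E\,Du_k(\tau S)[v_1].$$

Let $\chi(s)=\mathbb E\,D^2u_k(\tau S-s\tau\eta)[\eta,\eta]$. Exchanging $v_1$ and $v'$ shows that $\chi(0)=\chi(1)$ and that
$$\mathbb E\,Du_k(\tau S)[v_1]=\frac12\mathbb E\big(Du_k(\tau S)-Du_k(\tau S-\tau\eta)\big)[\eta]=\frac\tau2\int_0^1\chi(s)\,ds .$$
The trapezoidal formula gives $\int_0^1\chi=\chi(0)-\frac12\int_0^1s(1-s)\chi''(s)\,ds$. Moreover,
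$$n\chi(0)=\mathbb E\langle D^2u_k(\tau S),M+2n\Sigma\rangle,\qquad\text{where }M=\sum_{i=1}^n(v_iv_i^\top-\Sigma).$$
It follows that
$$|g'(\theta)|\le\mathbb E\sup_x|\langle D^2u_k(x),M\rangle|+n\mathcal R(k),$$
where
$$\mathcal R(k)=\sup_{0\le s\le1}\big|\mathbb E\,D^4u_k(\tau S-s\tau\eta)[\eta,\eta,\eta,\eta]\big| .$$
Integrating in $\theta$, we see that (2.8) follows from the two estimates
$$\int_0^n\mathcal R(k)\,dk\le C, \tag{2.9}$$
$$\mathbb E\sup_x|\langle D^2u_{n\theta}(x),M\rangle|\le C\theta^{-1/2}. \tag{2.10}$$

#### Step 3. The fourth-order term

We prove (2.9). For deterministic vectors $x,b,y_0,y$ with $|b|\le C$,
$$|D^4u_k(x+b)[y_0,y,y,y]|\le C|y|_k^3\,\big(\mathbb E\langle p(x+\Gamma_k),y_0\rangle^2\big)^{1/2}. \tag{2.11}$$
To see this, write
$$Du_k(x+b)[y_0]=\mathbb E\Big[\langle\nabla f(x+\Gamma_k),y_0\rangle\exp\big(\langle K_k^{-1}b,\Gamma_k\rangle-\tfrac12|b|_k^2\big)\Big].$$
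Since $|b|_k\le C$, the third derivative of the exponential with respect to $b$, in the direction $y$, has $\mathbb L_2$ norm at most $C|y|_k^3$. Cauchy–Schwarz and $|h'|\le1$ then give (2.11).

Let $S^-=S-v_1$ and $p_k=p(\tau S^-+\Gamma_k)$. The vector $p_k$ is independent of $(v_1,v')$. We claim that
$$\mathbb E|p_k-p_0|^2\le C(k/n)^{1/3}. \tag{2.12}$$
Indeed, $(JS^-)_t$ lives on a translate of $\mathbb Z$, and its atoms are at most $C/\sigma_t$ by (2.5). The independent Gaussian variable $(JN)_t$ has variance at least 1. Their sum therefore has a density bounded by $C/\sigma_t$. Passing from $S^-+\Gamma_0$ to $\tau S^-+\Gamma_k$ changes this sum by a variable whose second moment is at most $2\theta\sigma_t^2$. Splitting at the level $\theta^{1/3}\sigma_t$, we find that the sign at $t$ changes with probability at most $C\theta^{1/3}$. Now (2.12) follows from (2.7).

For real $j\ge0$, put $\eta_j=j\Sigma K_j^{-1}\eta$, whose derivative in $j$ is $\dot\eta_j=\Sigma K_j^{-2}\eta$. Almost surely $\eta$ lies in the range of $\Sigma$, so $\eta_j\to\eta$ as $j\to\infty$. Hence, at every point,
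$$D^4u_k[\eta,\eta,\eta,\eta]=4\int_0^\infty D^4u_k[\dot\eta_j,\eta_j,\eta_j,\eta_j]\,dj. \tag{2.13}$$
Diagonalizing $\Sigma$ shows that
$$|\eta_j|_k\le|\eta|_k\qquad\text{and}\qquad|\eta_j|_k^2\le(j/k)|\eta|_j^2. \tag{2.14}$$

Define nonnegative functions $q_k$ and $\ell$ by
$$q_k(j)^2=\mathbb E\langle p_k,(j\Sigma)^3K_j^{-4}p_k\rangle,\qquad\ell(j)^2=j\,\mathbb E|\eta|_j^6 .$$
By independence, $\mathbb E\langle p_k,\dot\eta_j\rangle^2=2j^{-3}q_k(j)^2$. Furthermore,
$$\int_0^\infty q_0(j)^2\frac{dj}j\le C,\qquad q_k(j)^2\le2q_0(j)^2+C(k/n)^{1/3},\qquad\int_0^n\ell(j)^2\frac{dj}j\le C. \tag{2.15}$$
The first bound follows from $\int_0^\infty x^2(1+x)^{-4}dx=1/3$ and $|p_0|\le C$. The second follows from (2.12), and the third is Lemma 2.6.

Apply (2.11) inside (2.13), with $x=\tau S^-$ and $b=\tau(v_1-s\eta)$. Then use Cauchy–Schwarz, together with the first bound of (2.14) for $j\ge k$ and the second for $j\le k$. This yields
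$$k\mathcal R(k)\le C\int_0^\infty q_k(j)\,\ell(j\wedge k)\,\min\Big(\frac jk,\frac kj\Big)^{1/2}\frac{dj}j .$$
Let $\nu$ be the measure $\min(j/k,k/j)^{1/2}\frac{dj}j\frac{dk}k$ on $(0,\infty)\times(0,n)$. The kernel has integral at most 4 against $dj/j$, and also against $dk/k$. So (2.15) gives
$$\int q_k(j)^2\,d\nu\le C\qquad\text{and}\qquad\int\ell(j\wedge k)^2\,d\nu\le C .$$
A last application of Cauchy–Schwarz proves (2.9).

#### Step 4. The second-order term

The proof of (2.10) uses two lemmas. Take an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. In this basis, let $M^+$ be the upper triangular part of $M$ with its diagonal halved. Thus $M=M^++(M^+)^\top$.

**Lemma 2.7.** *The matrix $Z=K_n^{-1/2}M^+$ satisfies $\mathbb E\|Z\|^4\le C$.*

**Proof.** Let $y_a$ be the coordinates of $y=v_1$ in the eigenbasis. Put $\kappa_a=1+n\lambda_a$ and $z_a=y_a/\sqrt{\kappa_a}$. The matrix $Z$ is the average of two matrices of the form $Z'=\sum_{i=1}^n\bar A_i$. Here the $\bar A_i$ are independent copies of $A-\mathbb EA$, where $A_{ab}=z_ay_b\mathbf 1_{a\prec b}$ and $\prec$ stands for either $<$ or $\le$.

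Expand $\mathbb E\,\mathrm{tr}\big((Z'Z'^\top)^2\big)$. Only the terms with four equal indices, or with two pairs of equal indices, remain. The crossed pairing is bounded by $\mathrm{tr}\big((\bar A_1\bar A_2^\top)^2\big)\le\|\bar A_1\bar A_2^\top\|_{HS}^2$. Centering decreases $\mathbb EAA^\top$ and $\mathbb EA^\top A$ in the order of positive matrices. We obtain
$$\mathbb E\|Z'\|^4\le16n\,\mathbb E\|A\|_{HS}^4+\|n\mathbb EAA^\top\|_{HS}^2+2\|n\mathbb EA^\top A\|_{HS}^2. \tag{2.16}$$

Set $\psi_a=\sum_{b:\,a\prec b}y_b^2$ and $\psi'_a=\kappa_a\sum_{b:\,b\prec a}z_b^2$. Then $\|A\|_{HS}^2=\sum_az_a^2\psi_a$, and
$$(AA^\top)_{ac}=z_cz_a\psi_a\quad(c\le a),\qquad(A^\top A)_{ac}=\sqrt{\kappa_c/\kappa_a}\;z_cz_a\psi_a'\quad(c\ge a).$$
The variables $\sqrt n\,z_c$ are orthogonal in $\mathbb L_2$, with norms at most 1. Bessel's inequality therefore gives $\sum_c(n\mathbb Ez_c\zeta)^2\le n\mathbb E\zeta^2$ for every $\zeta\in\mathbb L_2$. Using the symmetry of both matrices, and $\kappa_c\le\kappa_a$ for $c\ge a$, we get
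$$\|n\mathbb EAA^\top\|_{HS}^2\le2n\sum_a\mathbb Ez_a^2\psi_a^2,\qquad\|n\mathbb EA^\top A\|_{HS}^2\le2n\sum_a\mathbb Ez_a^2\psi_a'^2. \tag{2.17}$$

Let $0\le k\le n/\kappa_a$. Then $1+k\lambda_b\le2$ for $b\ge a$, and $1+k\lambda_b\le2\kappa_b/\kappa_a$ for $b\le a$. Hence $\psi_a\vee\psi_a'\le2|y|_k^2$. Writing $nz_a^2=\int_0^{n/\kappa_a}y_a^2\,dk$, we deduce for $q=1,2$ that
$$n\sum_az_a^2(\psi_a\vee\psi'_a)^q\le2^{q+1}\int_0^n\sum_a\frac{y_a^2}{1+k\lambda_a}|y|_k^{2q}\,dk=2^{q+1}\int_0^n|y|_k^{2q+2}\,dk .$$
The case $q=2$ and Lemma 2.6 bound both quantities in (2.17). The case $q=1$, Cauchy–Schwarz and $|y|_k\le C$ give
$$n\|A\|_{HS}^4\le16\int_0^n|y|_k^8\,dk\le C\int_0^n|y|_k^6\,dk .$$
So all three terms in (2.16) are bounded by a universal constant. ∎

The second lemma is a variant of the isometry formula for the Gaussian divergence. Its use is that, apart from $\rho$, only the symmetric part of the cross-covariance appears in the bound.

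**Lemma 2.8.** *Let $(U,R)$ be a centered Gaussian vector in $\mathbb R^T\times\mathbb R^T$, and assume that $Q=\mathbb EUU^\top$ is invertible. Put*
$$P_{tu}=\mathbb E(R_tU_u+R_uU_t),\qquad e_{tu}=P_{tu}-\frac{Q_{tu}}{Q_{tt}}P_{tt},\qquad d_{tu}=Q_{tt}Q_{uu}-Q_{tu}^2,$$
*and let $\rho^2=\sup_{s\in[-1,1]^T}\mathbb E(\sum_tw_ts_tR_t)^2$. Then, for every $x\in\mathbb R^T$,*
$$\mathbb E\Big|\sum_tw_t\,\mathrm{sgn}(x_t+U_t)R_t\Big|\le\rho+\sum_tw_t\frac{|P_{tt}|}{\sqrt{Q_{tt}}}+\Big(\sum_{t\ne u}w_tw_u\frac{e_{tu}^2}{\sqrt{d_{tu}}}\Big)^{1/2}. \tag{2.18}$$

**Proof.** Denote the middle term of (2.18) by $2\beta$. Replacing $R_t$ by $R_t'=R_t-P_{tt}U_t/(2Q_{tt})$ changes the left-hand side by at most $\beta$, and changes $\rho$ by at most $\beta$. The covariances $c_{tu}=\mathbb ER_t'U_u$ satisfy $c_{tt}=0$ and $c_{tu}+c_{ut}=(e_{tu}+e_{ut})/2$. In particular,
$$c_{tu}c_{ut}\le\tfrac14(c_{tu}+c_{ut})^2\le\tfrac18(e_{tu}^2+e_{ut}^2).$$

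Let $s_t=\tanh((x_t+U_t)/\epsilon)$, and let $s_t'$ be its derivative with respect to $U_t$. Since $c_{tt}=c_{uu}=0$, two Gaussian integrations by parts give
$$\mathbb E[s_ts_uR_t'R_u']=\mathbb E[s_ts_u]\,\mathbb E[R_t'R_u']+c_{tu}c_{ut}\,\mathbb E[s_t's_u'].$$
Sum this identity against $w_tw_u$. The first terms contribute at most $(\rho+\beta)^2$, and the second terms vanish for $t=u$.

For $t\ne u$, the density of $(U_t,U_u)$ is at most $1/(2\pi\sqrt{d_{tu}})$. Each $s_t'$ is nonnegative and has Lebesgue integral 2. Hence $0\le\mathbb Es_t's_u'\le2/(\pi\sqrt{d_{tu}})$, and
$$\mathbb E\Big(\sum_tw_ts_tR_t'\Big)^2\le(\rho+\beta)^2+\sum_{t\ne u}w_tw_u\frac{e_{tu}^2}{\sqrt{d_{tu}}}.$$
Letting $\epsilon\to0$ proves (2.18). ∎

We can now prove (2.10). Condition on the sample, so that $M$ and $Z$ are fixed, and let $\gamma\sim\mathcal N(0,I)$. Since $K_{n\theta}=\theta K_n+(1-\theta)I$, the function $u_{n\theta}$ is an average of translates of
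$$\bar u(x)=\mathbb E_\gamma f(x+\sqrt\theta K_n^{1/2}\gamma).$$
It is therefore enough to consider $\bar u$. A Gaussian integration by parts gives
$$\langle D^2\bar u(x),M\rangle=2\langle D^2\bar u(x),M^+\rangle=\frac2{\sqrt\theta}\,\mathbb E_\gamma\big\langle Z^\top\gamma,\nabla f(x+\sqrt\theta K_n^{1/2}\gamma)\big\rangle .$$
With $U=JK_n^{1/2}\gamma$ and $R=JZ^\top\gamma$, it follows that
$$|\langle D^2\bar u(x),M\rangle|\le\frac2{\sqrt\theta}\,\mathbb E_\gamma\Big|\sum_tw_t\,\mathrm{sgn}\big(m_t+(Jx)_t+\sqrt\theta\,U_t\big)R_t\Big| .$$
Lemma 2.8 applies, and its bound does not depend on $x$. Here
$$Q=JJ^\top+n\,\mathbb E\xi_1\xi_1^\top,\qquad P=JMJ^\top=\sum_{i=1}^n\big(\xi_i\xi_i^\top-\mathbb E\xi_1\xi_1^\top\big).$$
It remains to average the three terms of (2.18) over the sample.

For the first term, $\rho\le C\|Z\|$ by (2.7). So $\mathbb E\rho\le C$ by Lemma 2.7.

For the second term, $\mathbb EP_{tt}^2\le n\mathbb E\xi_1(t)^4\le4Q_{tt}$. So its mean is at most 2.

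For the third term, (2.1) and Lemma 2.5(c) give $|Q_{tu}|\le4Q_{tt}$. Hence the variable $\zeta=\xi_1(u)-(Q_{tu}/Q_{tt})\xi_1(t)$ satisfies $|\zeta|\le10$. Since $n\mathbb E\xi_1\xi_1^\top\le Q$, we also have $n\mathbb E\zeta^2\le d_{tu}/Q_{tt}$ and $n\mathbb E\xi_1(t)^2\le Q_{tt}$. Therefore
$$\mathbb Ee_{tu}^2=n\,\mathrm{Var}(\xi_1(t)\zeta)\le20\,n\,\mathbb E|\xi_1(t)\zeta|\le20\sqrt{d_{tu}} .$$
So the mean of the third term is at most $\sqrt{20}$.

This proves (2.10). Together with (2.9), it gives (2.8) and completes the proof of Proposition 2.2. ∎

## 3 The case of dependent sequences

For a stationary ergodic sequence $(X_i,Y_i)_{i\in\mathbb Z}$, let $\mathcal F_0=\sigma(X_i,Y_i,\,i\le0)$ and $\alpha_{X,Y}(k)=\sup_t\|\mathbb E(\xi_k(t)\mid\mathcal F_0)\|_1$ for $k\ge1$. Proposition 3.1 of [3] extends the convergence of $\Delta_n$ to this setting, with $B$ now having the long-run covariance of $(\xi_i)$. For bounded variables, its condition is satisfied when $\sum_k\alpha_{X,Y}(k)<\infty$. The next example shows that no decay of these coefficients can give an analogue of Corollary 2.3.

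**Proposition 3.1.** *Let $(a_n)$ be a positive sequence tending to zero. There is a stationary ergodic sequence with values in $\{0,1\}^2$ such that $F=G$, $\alpha_{X,Y}(k)=0$ for all $k\ge1$, and*
$$\limsup_{n\to\infty}a_n^{-1}\,\mathcal W(\Delta_n,\varphi(B))=\infty .$$

**Proof of Proposition 3.1.** Choose positive integers $n_1<n_2<\cdots$ with $a_{n_j}\le8^{-j}$. Let $\tau$ be a random variable equal to $2n_j$ with probability $2^{-j}/n_j$, for $j\ge1$, and equal to 1 otherwise. Then $\mathbb E\tau\le3$.

Let $(U_i)$ be the indicator sequence of the stationary renewal process whose gaps are distributed as $\tau$. Let $(\epsilon_i)$ be an independent i.i.d. sequence of Bernoulli variables with parameter $1/2$. Put $(X_i,Y_i)=(U_i\epsilon_i,\,U_i(1-\epsilon_i))$.

This sequence is stationary and ergodic, $F=G$, and $\xi_i=U_i(1-2\epsilon_i)\mathbf 1_{[0,1)}$. Hence $\alpha_{X,Y}(k)=0$ for $k\ge1$. The limit $\varphi(B)$ is the absolute value of a nondegenerate Gaussian variable, so its density is bounded by some $c<\infty$. On the other hand,
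$$\mathbb P(\Delta_{n_j}=0)\ge\mathbb P(U_1=\dots=U_{n_j}=0)=\frac{\mathbb E(\tau-n_j)_+}{\mathbb E\tau}\ge\frac{2^{-j}}3 .$$
Comparing the distribution functions near zero, we get
$$\mathcal W(\Delta_{n_j},\varphi(B))\ge\int_0^\infty\Big(\frac{2^{-j}}3-cx\Big)_+dx=\frac{4^{-j}}{18c}.$$
Since $a_{n_j}\le8^{-j}$, the result follows. ∎
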